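# On the limits of semidefinite programming hierarchies for association schemes with large valencies and multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Lasserre (sum-of-squares) hierarchy for the convex hull of the symmetric association schemes with given eigenvalues, and ask when it can detect that this hull is empty. Suppose the parameters describe $d$ classes on $n$ points, with smallest nontrivial valency $k$ and smallest nontrivial multiplicity $m$. We prove that level $r$ of the hierarchy is feasible whenever $km\ge (Crd)^{64}n^{5/3}$, where $C$ is an absolute constant. No scheme needs to exist, and the valencies and multiplicities need not be integers. The exponent $5/3$ is best possible, already at level four.

As an application, for fixed $\varepsilon>0$ a sum-of-squares proof needs degree $n^{\Omega(\varepsilon)}$ to exclude any parameter set of a strongly regular graph whose restricted eigenvalues both exceed $n^{1/3+\varepsilon}$ in absolute value. The same holds for symmetric designs with block size between $n^{2/3+\varepsilon}$ and $(n-1)/2$.

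**Keywords:** association schemes, semidefinite programming, Lasserre hierarchy, strongly regular graphs, Krein conditions

**AMS classification:** 90C22, 05E30, 05B05

## 1 Introduction

De Klerk and Pasechnik [8] introduced a semidefinite programming (SDP) relaxation of the convex hull of the association schemes with given parameters. Its quality for the traveling salesman problem was studied in [6], and its integer points in [12]. As usual, it may be strengthened by a hierarchy such as that of Lasserre [9].

The first question about this convex hull is whether it is empty. This is the existence problem for association schemes, which includes that for strongly regular graphs. Positive semidefiniteness is a classical tool here, notably through the Krein conditions [3]. Recently, Liao and Yu [11] excluded four parameter sets of strongly regular graphs by five- and six-point SDP bounds, and proposed extending such exclusions to families. Liao, Wang, Yu and Cai [10] developed SDP hierarchies based on subgraph counts. One would like to know which new feasibility conditions higher-order relaxations can supply.

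In this paper we show that the Lasserre hierarchy supplies none in a large range, and that the range cannot be enlarged in terms of the product $km$. Fix the number of classes. If $km\ge n^{5/3+\varepsilon}$, then *every* parameter set of a symmetric scheme passes $n^{\Omega(\varepsilon)}$ levels (Theorem 3.1). At $km=\Theta(n^{5/3})$, a Krein parameter or an intersection number can be negative, and level four detects this (Theorem 3.2).

The closest earlier lower bounds concern divisibility obstructions. Grigoriev [5] proved that linear degree is needed to exclude a perfect matching on an odd number of points. Potechin [13] gave a general method for such symmetric problems, which interpolates between parameter values where solutions exist. For mutually unbiased bases, a limitation of a related method in dimension six is proved in [1].

We have no solutions to interpolate between, so we construct a feasible point directly. We solve a nonlinear equation for a probability distribution on small configurations (Section 4). We then show that its moment matrix is close to the identity in a basis adapted to that distribution (Section 5).

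Several ingredients have precedents. The symmetry reduction is due to Raymond et al. [14]; see also [13]. The consistency argument in Lemma 4.3 is related to Jaeger's evaluation of series-parallel graphs in a Bose–Mesner algebra [7]. Lemma 4.6 is modelled on the cancellations in Mayer's cluster expansions [15]. Approximate diagonalization of a moment matrix is familiar from [2].

### Notation

We write $[n]=\{1,\dots,n\}$. Graphs $G$ used as indices are simple and have no isolated vertices. Their vertex set, number of edges, minimum degree and edge connectivity are $V(G)$, $e(G)$, $\delta(G)$ and $\kappa(G)$. A vertex is *low* if its degree is 1 or 2. All constants in $O(\cdot)$ are absolute. In an identity between functions, $O(x)$ denotes a function of norm $O(x)$.

## 2 Preliminaries on parameter sets

We need to speak of the parameters of a scheme that may not exist.

**Definition 2.1** (Parameter set)**.** *A* parameter set *with $d\ge2$ classes consists of an integer $n\ge 3$, real eigenvalues $p_j(i)$, and positive real valencies $k_j$ and multiplicities $m_i$ $(i,j=0,\dots,d)$, such that $k_0=m_0=1$ and*

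$$p_0(i)=1,\quad p_j(0)=k_j,\quad \sum_jp_j(i)=n\delta_{i0},\quad \sum_im_ip_j(i)p_l(i)=nk_j\delta_{jl}.$$

*We put $k=\min_{j\ge1}k_j$ and $m=\min_{i\ge1}m_i$.*

Every symmetric association scheme has a parameter set [3]. The dual eigenvalues are $q_i(j)=m_ip_j(i)/k_j$. Exchanging $p$ with $q$, and valencies with multiplicities, gives the *dual* parameter set.

Let $\mathcal A$ be the real vector space with basis $A_0,\dots,A_d$. For $A=\sum_j a_jA_j$ put $\theta_i(A)=\sum_ja_jp_j(i)$. The rule $\theta_i(AB)=\theta_i(A)\theta_i(B)$ makes $\mathcal A$ a commutative, associative algebra with identity $I=A_0$. The element $J=\sum_jA_j$ satisfies $AJ=\theta_0(A)J$, and the elements $E_i=\frac1n\sum_jq_i(j)A_j$ are idempotent. For $B=\sum_jb_jA_j$ one has

$$\frac1n\sum_im_i\theta_i(A)\theta_i(B)=\sum_jk_ja_jb_j=\text{the coefficient of }A_0\text{ in }AB. \tag{1}$$

**Example 2.1.** Strongly regular graph parameters $(n,k_1,\lambda,\mu)$ with $0<\mu<k_1<n-1$ and $k_1(k_1-\lambda-1)=(n-k_1-1)\mu$ give a parameter set with $d=2$. The restricted eigenvalues $p_1(1),p_1(2)$ have sum $\lambda-\mu$ and product $\mu-k_1$.

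### 2.1 Functions of colourings

A *colouring* assigns a colour in $[d]$ to each unordered pair in $[n]$. Let $\mathcal F(W)$ be the space of real functions of a colouring that depend only on the pairs inside $W$. Let $\mathcal F_r$ be the sum of the spaces $\mathcal F(W)$ with $|W|\le r$.

For $A=\sum_j a_jA_j$, the function $A(x,y)$ equals $a_j$ when $\{x,y\}$ has colour $j$, and $A(x,x)=a_0$. A colouring is a scheme with the given parameters exactly when all the *relations*

$$R^{A,B}_{ab}:=\sum_{w\in[n]}A(a,w)B(w,b)-(AB)(a,b)\qquad(A,B\in\mathcal A,\ a,b\in[n])$$

vanish on it. A *relation on $U$* is a product $gR^{A,B}_{ab}$ with $g\in\mathcal F(U)$ and $a,b\in U$.

Let $\mathbb E$ denote expectation when the pairs independently receive colour $j$ with probability $k_j/(n-1)$. Choose $C_1,\dots,C_{d-1}$ in the span of $A_1,\dots,A_d$ so that $1,C_1(a,b),\dots,C_{d-1}(a,b)$ are orthonormal for $a\ne b$.

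From now on, each edge $ab$ of a graph $G$ carries a label $s(ab)\in[d-1]$. The *monomials*

$$\chi_G=\prod_{ab\in G}C_{s(ab)}(a,b)$$

form an orthonormal basis of $\mathcal F_n$. We write $f=\sum_G\hat f(G)\chi_G$.

**Lemma 2.1.** *Let $\alpha=\sqrt{n/k}$ and $a\ne b$. Then $C_sJ=0$ and $|C_s(a,b)|\le\alpha$. Moreover:*

1. *A product of $\ell\ge2$ of the functions $C_s(a,b)$ has expectation at most $\alpha^{\ell-2}$ in absolute value.*
2. *The function $(C_sC_{s'})(a,b)$ has constant coefficient $-\delta_{ss'}$. Its other coefficients are at most $n/\sqrt m$ in absolute value.*

*Proof.* Mean zero gives $\theta_0(C_s)=0$, and variance one gives $|C_s(a,b)|\le\alpha$. Item 1 follows by applying Cauchy–Schwarz to two of the factors.

By (1), the coefficient of $A_0$ in $C_sC_{s'}$ is $(n-1)\delta_{ss'}$. Since $\theta_0(C_sC_{s'})=0$, this gives the constant coefficient. Also by (1), $\sum_im_i\theta_i(C_s)^2=n(n-1)$, so $\theta_i(C_s)^2\le n^2/m$. Therefore

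$$\mathbb E\,(C_sC_{s'})(a,b)^2\le\frac1{n(n-1)}\sum_im_i\theta_i(C_s)^2\theta_i(C_{s'})^2\le\frac{n^2}m.\qquad\square$$

## 3 SDP relaxations of higher order

**Definition 3.1.** *A parameter set is* feasible at level $r$ *if there is a linear functional $L$ on $\mathcal F_n$ such that*

$$L(1)=1,\qquad L(gR^{A,B}_{ab})=0\quad(g\in\mathcal F_{2r}),\qquad L(f^2)\ge0\quad(f\in\mathcal F_r). \tag{2}$$

This is an SDP in the values of $L$ on $\mathcal F_{2r+3}$. It is the Lasserre hierarchy graded by the number of points, which is called index degree in [13]. At level $n$, the solutions are exactly the probability distributions on schemes with the given parameters.

A polynomial of degree $j$ in the zero-one variables $A_i(a,b)$ lies in $\mathcal F_{2j}$. Hence feasibility at level $r$ excludes every *sum-of-squares refutation of degree $r$*. By this we mean an identity $-1=\sum f_i^2+\sum g_lh_l$ with all terms of degree at most $r$, where the $h_l=0$ are the defining equations of the scheme.

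**Lemma 3.1.** *Let $L$ satisfy (2).*

1. *If $r\ge2$, the matrices $X_j=[L(A_j(a,b))]$ are nonnegative and satisfy the linear matrix inequalities $\sum_jq_i(j)X_j\succeq0$ of [8].*
2. *If $r\ge4$, then $\sum_im_ip_j(i)^3\ge0$ for all $j$, and $\sum_jk_jq_i(j)^3\ge0$ for all $i$.*

*Proof.* Zero-one functions are squares, so $X_j\geq 0$. For $z\in\mathbb R^n$, the relations give

$$L\Big(\sum_w\big(\textstyle\sum_az_aE_i(a,w)\big)^2\Big)=\sum_{a,b}z_az_bL(E_i(a,b)),$$

which proves item 1. For item 2, consider

$$\sum_{a,b,c}A_j(a,b)A_j(b,c)A_j(c,a)\quad\text{and}\quad\sum_{a,b,c}\Big(\sum_wE_i(w,a)E_i(w,b)E_i(w,c)\Big)^2.$$

Both are sums of squares of elements of $\mathcal F_4$. The relations reduce the first to $\sum_im_ip_j(i)^3$. They reduce the second to $\sum_{w,w'}E_i(w,w')^3$, and then to $n^{-2}\sum_jk_jq_i(j)^3$. □

Item 2 says that the intersection numbers $p_{jj}^j$ and the Krein parameters $q_{ii}^i$ are nonnegative. Our main result is the following.

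**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $r\ge1$, every parameter set with*

$$km\ge(Crd)^{64}\,n^{5/3} \tag{3}$$

*is feasible at level $r$.*

The proof occupies Sections 4 and 5. We first show that the dependence on $n$ is optimal.

**Theorem 3.2.** *There are infinitely many parameter sets with $d=2$ and $km\ge n^{5/3}/5$ that are infeasible at level 4. They may be chosen with $k=\Theta(n)$ and with nonnegative integral intersection numbers and multiplicities. There are also such infeasible parameter sets with $m=\Theta(n)$.*

*Proof.* For a positive integer $x\equiv3\pmod 8$, put

$$\mu=\tfrac14x(x+1)(2x+1),\qquad\lambda=\mu-2x^2,$$

$$k_1=\tfrac14x(2x+1)(5x+1),\qquad k_2=(x+1)(2x-1)(5x+1),$$

and $n=1+k_1+k_2$. Since $k_1-\lambda-1=(x+1)^2(2x-1)$, Example 2.1 applies. The restricted eigenvalues are $x$ and $y=-x(2x+1)$. The latter has the integral multiplicity $m_2=(5x+1)(10x-3)/8$.

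As $x\to\infty$ we have $n\sim25x^3/2$, $k\sim5x^3/2$ and $m\sim25x^2/4$, so $km/n^{5/3}\to0.23\ldots$. On the other hand,

$$\frac1{m_2^3}\sum_jk_jq_2(j)^3=1+\frac{y^3}{k_1^2}-\frac{(1+y)^3}{k_2^2}\longrightarrow-\frac15.$$

Thus the second inequality of Lemma 3.1(2) fails for large $x$. The dual parameter sets have $m=\Theta(n)$ and violate the first inequality. □

## 4 A distribution on small configurations

Assume (3), with $C$ sufficiently large, and put

$$t=3r+2,\quad\Lambda=Crd,\quad\beta=\Lambda\alpha,\quad\rho_0=\frac{\Lambda^{11}\beta^3}{\sqrt m},\quad\rho_1=\Lambda^4\rho_0,\quad\rho_2=\Lambda^{12}\rho_1.$$

Since $k,m\le n$, condition (3) gives $n\ge2t$ and $\alpha^2\le n^{1/3}$. It also gives

$$\rho_2/\alpha^2=\Lambda^{30}\sqrt{n/(km)}\le\Lambda^{-2}n^{-1/3}, \tag{4}$$

so $\rho_2<1$. There are at most $\Lambda^{3e}$ labelled graphs in $[t]$ with $e$ edges.

We work in $\mathcal F([t])$. For $v\in[t]$, let $\mathbb E_v$ average over the colours of the pairs containing $v$. Let $\Pi_v$ be the projection onto the monomials in which $v$ is low.

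### 4.1 Weighted norms

Let $\rho\in[\rho_0,1]$ and $\sigma=(\rho/\alpha)^2$. Let $e_v(G)$ count the edges of $G$ that avoid $v$. Let $n_v(G)$ count the vertices of $G$ other than $v$ and its neighbours. For $0\le\xi\le1$, define

$$\|f\|_{v,\xi}=\sum_G|\hat f(G)|\,\beta^{e(G)}\big(\rho^{-e_v(G)}\alpha^{2n_v(G)}\big)^\xi.$$

We write $\|f\|_0$ when $\xi=0$, and $\|f\|_v$ when $\xi=1$. These norms dominate the maximum norm. They do not increase when monomials are deleted, as happens under $\mathbb E_v$ and $\Pi_v$.

**Lemma 4.1.** *These norms are submultiplicative. If $G$ and $G'$ share an edge that avoids $v$, then $\|\chi_G\chi_{G'}\|_v\le\rho\|\chi_G\|_v\|\chi_{G'}\|_v$. For the part of the product that does not contain this edge, $\rho$ may be replaced by $\sigma$.*

*Proof.* Expand the product on each common edge. By Lemma 2.1, this gives a constant $0$ or $1$, and nonconstant terms whose coefficients have absolute sum at most $d\alpha$.

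A vertex counted by $n_v$ in a resulting graph is either counted in $G$ or $G'$, or was joined to $v$ by a common edge that has disappeared. Relative to the product of the norms, each common edge therefore contributes a factor of at most $(\alpha^2+d\alpha\beta)/\beta^2\le1$.

For $\xi=1$ and an edge that avoids $v$, the constant contributes at most $\rho^2/\beta^2\le\sigma$. The other terms contribute at most $d\alpha\rho/\beta$. The sum is at most $\rho$. □

Suppose the colours inside $[t]\setminus\{v\}$ are known, and $v$ is a uniformly random further point of a scheme. Then the parameters determine the joint distribution of any two colours at $v$. We record this information in the function $c_v$ given by

$$\begin{aligned}(n-t+1)\,c_v={}&\sum_{a<b}\sum_{s,s'}C_s(v,a)C_{s'}(v,b)\Big[(C_sC_{s'})(a,b)-\sum_wC_s(a,w)C_{s'}(w,b)\Big]\\&-\sum_{a}\sum_sC_s(v,a)\sum_wC_s(a,w),\end{aligned}$$

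where $a,b,w$ range over $[t]\setminus\{v\}$. Its monomials are triangles $vab$, four-cycles $vawb$, paths $vaw$ and paths $avb$.

**Lemma 4.2.** *One has $\|c_v\|_v\le\Lambda^{-4}$. The paths $vaw$ contribute at most $\rho/\alpha$ to this norm, and the paths $avb$ at most $\sigma$.*

*Proof.* There are at most $\Lambda^7/2$ monomials. By Lemma 2.1, a triangle has coefficient at most $2/\sqrt m\le2\Lambda^{-11}\rho\beta^{-3}$ in absolute value. For the other monomials the bound is $2/n\le2\Lambda^{-22}\rho^2\beta^{-6}$. The norms of the four kinds of monomial are, in order, $\beta^3/\rho$, $\beta^4\alpha^2/\rho^2$, $\beta^2\alpha^2/\rho$ and $\beta^2$. Multiplying gives the claims. □

### 4.2 Solving the linear constraints

**Lemma 4.3.** *There is a function $u\in\mathcal F([t])$, invariant under permutations of $[t]$, with the following properties.*

1. *Each monomial of $u$ has a low vertex, and $\|u\|_0\le2\Lambda^{-3}$.*
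2. *The density $D=e^u/\mathbb Ee^u$ satisfies $\Pi_vD=c_v\,\mathbb E_vD$ for all $v\in[t]$.*
3. *Let $L$ be a permutation-invariant functional on $\mathcal F_n$ with $L(g)=\mathbb E[Dg]$ for $g\in\mathcal F([t])$. Then $L$ vanishes on all relations on sets of at most $t-1$ points.*

Such an $L$ exists: let $L(\chi_G)$ be the coefficient of $D$ at a copy of $G$ in $[t]$, or zero if there is no copy.

*Proof.* Let $\Pi$ project onto the monomials that have a low vertex. Define a linear operator $K$ into the range of $\Pi$ as follows. The coefficient of $Kf$ at $G$ is the average, over the low vertices $v$ of $G$, of the coefficient of $c_v\mathbb E_vf$ at $G$. By Lemma 4.2, $\|Kf\|_0\le\Lambda^{-3}\|f\|_0$.

Consider the map

$$u\longmapsto Ke^u-\Pi(e^u-1-u)$$

on the invariant functions in the range of $\Pi$. It preserves the ball $\|u\|_0\le2\Lambda^{-3}$ and has Lipschitz constant $O(\Lambda^{-3})$ there. Its fixed point satisfies item 1 and $\Pi D=KD$.

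Let $v$ be a low vertex of $G$. If its edges are $va,vb$, with labels $s,s'$, put $R(G,v)=\chi_{G-v}R^{C_s,C_{s'}}_{ab}$. If its only edge is $va$, with label $s$, put $R(G,v)=\chi_{G-v}R^{C_s,J}_{aa}$.

Suppose $G$ lies in $[t]$. In the sum that defines the relation, each of the $n-t+1$ terms with $w\notin[t]\setminus\{v\}$ is a copy of $\chi_G$. Consequently

$$L(R(G,v))=(n-t+1)\cdot\big(\text{the coefficient of }D-c_v\mathbb E_vD\text{ at }G\big). \tag{5}$$

So item 3 implies item 2. Moreover, $\Pi D=KD$ says that

$$\sum_{v\text{ low in }G}L(R(G,v))=0. \tag{6}$$

We prove item 3 for relations on at most $j\le t-1$ points by induction on $j$. The case $j=0$ is empty.

These relations are spanned by the $R(G,v)$ with $|V(G)|\le j+1$. To see this, expand $A$ and $B$ in the basis $I,J,C_1,\dots,C_{d-1}$. A relation is identically zero if $A=I$, if $B=I$, or if $A=B=J$. By (1), $R^{A,B}_{aa}=R^{A\circ B,J}_{aa}$, where $\circ$ is the coefficientwise product. Only the stated relations remain.

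By (6), it now suffices to show that $L(R(G,v))=L(R(G,y))$ for any two low vertices $v,y$ of $G$. Put $U=V(G)\setminus\{v,y\}$, so that $|U|\le j-1$. Let $\Gamma(v',y')$ be the product $\chi_G$ with $v,y$ replaced by arbitrary points $v',y'\in[n]$.

To *eliminate* a point $w$ from a product means to replace its two factors $A(a,w)B(w,b)$ by $(AB)(a,b)$. If there is only one factor, we take $B=J$ and $b=a$. Let $\Gamma_v(y')$ result from eliminating $v'$, and $\Gamma_{vy}$ from then eliminating $y'$.

The difference $\sum_{v'}\Gamma(v',y')-\Gamma_v(y')$ is a copy of $R(G,v)$ if $y'\notin U$, and a relation on $U$ otherwise. The difference $\sum_{y'}\Gamma_v(y')-\Gamma_{vy}$ is zero or a relation on $U$. The induction hypothesis gives

$$(n-|U|)\,L(R(G,v))=L\Big(\sum_{v',y'}\Gamma(v',y')\Big)-L(\Gamma_{vy}).$$

The same holds with $v$ and $y$ exchanged, so it remains to check that $\Gamma_{vy}=\Gamma_{yv}$. If either vertex has degree one, both sides vanish because $C_sJ=0$. If both have degree two and are not adjacent, the eliminations involve different factors. If they are adjacent, the equality is associativity in $\mathcal A$. □

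We fix $u$, $D$ and $L$ from now on.

### 4.3 Decay of the coefficients

Let $h_v$ be the part of $u$ whose graphs contain $v$, and put $\Phi(h)=e^h/\mathbb E_ve^h$. Lemma 4.3(2) becomes

$$\Pi_v\Phi(h_v)=c_v. \tag{7}$$

**Lemma 4.4.** *For every $\rho\in[\rho_0,1]$,*

$$N:=\sum_G|\hat u(G)|\,w_\rho(G)\le3\Lambda^{-3},\qquad\text{where }\ w_\rho(G)=\beta^{e(G)}\rho^{-(e(G)-\delta(G))}\alpha^{2(|V(G)|-1-\delta(G))}.$$

*Proof.* If $v$ has degree $j\geq1$ in $G$, then

$$\|\chi_G\|_v=(\rho/\alpha^2)^{j-\delta(G)}\,w_\rho(G). \tag{8}$$

Define $N(\xi)$ like $N$, with the displayed powers of $\rho$ and $\alpha$ raised to the power $\xi$. By (8), $\|h_v\|_{v,\xi}\le N(\xi)$ for every $v$. Each graph occurring in $u$ has a low vertex of minimum degree, so also $N(\xi)\le\sum_v\|\Pi_vh_v\|_{v,\xi}$.

Equation (7) can be written as

$$\Pi_vh_v=c_v\mathbb E_ve^{h_v}-\Pi_v(e^{h_v}-1-h_v).$$

Hence $N(\xi)\le\Lambda^{-3}e^{N(\xi)}+t\,(e^{N(\xi)}-1-N(\xi))$. This rules out $N(\xi)=3\Lambda^{-3}$. Since $N(\xi)$ is continuous and $N(0)\le2\Lambda^{-3}$, the claim follows. □

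For $W\subseteq[t]$, let $D_W$ be the marginal density of $D$ on the pairs inside $W$. Let $u_W$ be the part of $u$ whose graphs lie in $W$. Put

$$\|f\|_*=\sum_G|\hat f(G)|\,(\beta/\rho)^{e(G)}\alpha^{2|V(G)|}.$$

Then $\|f\|_v\le\|f\|_*$, with equality if no graph of $f$ contains $v$.

**Lemma 4.5.** *One has $\log D_W=u_W+\zeta_W$, where $\|\zeta_W\|_*\le\Lambda^{-2}$.*

*Proof.* For $W=[t]$, the function $\zeta_W$ is a constant of absolute value at most $2\Lambda^{-3}$. Now remove points one at a time. Let $h$ be the part of $\log D_W$ whose graphs contain $v$. Inductively, $\|h\|_v\le N+\Lambda^{-2}$, and $\mathbb E_vh=0$.

The function $\zeta_{W\setminus\{v\}}$ consists of some of the terms of $\zeta_W$, together with $\log\mathbb E_ve^h$. The latter has norm $O(\|h\|_v^2)=O(\Lambda^{-4})$. After at most $\Lambda$ steps, the total is $O(\Lambda^{-3})$. □

### 4.4 From minimum degree to edge connectivity

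To reach the exponent $5/3$, we need better bounds for graphs that are disconnected or have a bridge. For a graph occurring in $u$, put

$$F(G)=e(G)-\kappa(G),\qquad\eta(G)=\begin{cases}|V(G)|-3&\text{if $G$ is connected and }\delta(G)=2,\\|V(G)|-2&\text{otherwise.}\end{cases}$$

**Lemma 4.6.** *One has $\ \sum_G|\hat u(G)|\,\beta^{e(G)}\rho_2^{-F(G)}\alpha^{2\eta(G)}=O(\Lambda^{-2})$.*

*Proof.* Fix $\rho\in[\rho_0,1]$, a point $v$, and a partition of $[t]\setminus\{v\}$ into sets $X$ and $Y$. An edge between $X$ and $Y$ is a *cross edge*. A graph is *mixed* if it has vertices in both sets. Let $\pi_i$ project onto the monomials with exactly $i$ cross edges. Write $h=h_v$, and use the norm $\|\cdot\|_v$ throughout.

*Step 1: two expansions.* We have

$$\pi_0(fg)=\pi_0f\,\pi_0g+O(\sigma\|f\|\|g\|),$$

$$\pi_1(fg)=\pi_0f\,\pi_1g+\pi_1f\,\pi_0g+O(\rho\|f\|\|g\|).$$

For monomials without a common cross edge, both errors vanish. Otherwise the bounds follow from Lemma 4.1.

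The projections $\pi_i$ commute with $\mathbb E_v$. Expand $\Phi(h)=e^h\sum_{l\ge0}(1-\mathbb E_ve^h)^l$ in powers of $h$. This series is majorized by that of $e^x/(2-e^x)$, and $\|h\|\le N$. In a term of degree $j$, the two rules produce errors $O(j\sigma N^j)$ and $O(j^2\rho N^j)$. Summing gives

$$\pi_0\Phi(h)=\Phi(\pi_0h)+O(\sigma),\qquad\pi_1\Phi(h)=\Phi'_{\pi_0h}(\pi_1h)+O(\rho). \tag{9}$$

Here $\Phi'_f(g)=\Phi(f)\big(g-\mathbb E_v[\Phi(f)g]\big)$ is the derivative of $\Phi$ at $f$.

*Step 2: no cross edge.* Write $\pi_0h=h_X+h_Y+z$, where $z$ is the mixed part and the graphs of $h_X$ and $h_Y$ lie in $X\cup\{v\}$ and $Y\cup\{v\}$. Put $\phi_X=\Phi(h_X)$ and $\phi_Y=\Phi(h_Y)$. These depend on disjoint sets of pairs, so $\Phi(h_X+h_Y)=\phi_X\phi_Y$. Since $\mathbb E_vz=0$, the formula for the derivative gives

$$\Phi(\pi_0h)=\phi_X\phi_Y+z+O(N\|z\|).$$

By (7) and (9),

$$\pi_0c_v=\Pi_v(\phi_X\phi_Y+z)+O(\sigma+N\|z\|). \tag{10}$$

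Let $\psi_X$ and $\psi_Y$ be the parts of $\phi_X$ and $\phi_Y$ in which $v$ has degree one. Since $\mathbb E_v\phi_X=\mathbb E_v\phi_Y=1$, the corresponding part of $\phi_X\phi_Y$ is $\psi_X+\psi_Y$. For the same reason, the mixed part of $\Pi_v(\phi_X\phi_Y)$ is $\psi_X\psi_Y$.

In (10), first take the unmixed monomials in which $v$ has degree one. Lemma 4.2 gives

$$\|\psi_X\|+\|\psi_Y\|=O(\rho/\alpha+N\|z\|).$$

Next take the mixed monomials. On the left these are paths $avb$, so $\|\Pi_vz\|=O(\sigma+N\|z\|)$. As $N$ is small,

$$\|z\|=O\big(\sigma+\|z-\Pi_vz\|\big). \tag{11}$$

By (8), the part of $h$ in which $v$ has degree at least three has norm at most $\rho$. Hence $\|z\|=O(\rho)$ and $\|\psi_Y\|=O(\rho)$.

*Step 3: one cross edge.* Write $g=\pi_1h=g_X+g_Y+g_{XY}+O(\rho)$. In the three named parts, $v$ is low and has its neighbours in $X$, in $Y$, or one in each, respectively. By (7), (9) and Step 2,

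$$\pi_1c_v=\Pi_v\big[\phi_X\phi_Y\big(g-\mathbb E_v[\phi_X\phi_Yg]\big)\big]+O(\rho).$$

Apply the operator $\mathbb E_Y$ that averages over the pairs joining $v$ to $Y$. On the left only paths $vaw$ survive, and they have total norm $O(\rho)$. With $\bar g=\mathbb E_Y[\phi_Yg]$ we obtain

$$\Pi_v\big[\phi_X\big(\bar g-\mathbb E_v[\phi_X\bar g]\big)\big]=O(\rho). \tag{12}$$

The contribution of $g_X$ to $\bar g$ is $g_X$. That of $g_Y$ does not depend on the pairs at $v$, so it cancels in (12). That of $g_{XY}$ is $\mathbb E_Y[\psi_Yg_{XY}]=O(\rho)$. Since $\phi_X=1+O(N)$ and $\mathbb E_vg_X=0$, equation (12) reads $g_X+O(N\|g_X\|)=O(\rho)$. Thus $\|g_X\|=O(\rho)$.

*Step 4: a first gain.* Let $G$ occur in $u$, with $\kappa(G)<\delta(G)$. Choose $v$ of minimum degree in $G$.

If the graph induced on $V(G)\setminus\{v\}$ is disconnected, then $G$ occurs in $z$ for a suitable partition. Otherwise $G$ is connected, $\delta(G)=2$, and $G$ has a bridge that avoids $v$. Both neighbours of $v$ then lie on the same side of this bridge, so $G$ occurs in $g_X$ for a suitable partition. In both cases

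$$|\hat u(G)|\,w_\rho(G)=O(\rho). \tag{13}$$

*Step 5: a second gain for disconnected graphs.* Return to (11), with $\rho=\rho_1$ and with $v,X,Y$ arbitrary. Consider the graphs of $z-\Pi_vz$. By (8), those in which $v$ has degree at least $\delta(G)+2$ contribute at most $\sigma$ in total.

In each remaining graph, $v$ has degree three and $\delta(G)=2$. At most one edge joins $v$ to one of the two sides, so $\kappa(G)\le1$, and hence $e(G)\ge6$. Use (13) with $\rho_0$, and (8) with $\rho_1$. Such a graph with $e$ edges contributes

$$O(\rho_0)\,(\rho_0/\rho_1)^{e-2}\,\rho_1/\alpha^2=O(\sigma)\,\Lambda^{-4(e-1)}.$$

There are at most $\Lambda^{3e}$ of them, so their total is $O(\sigma)$. Now (11) gives $\|z\|=O(\sigma)$. Choosing $v$ of minimum degree again, we get

$$|\hat u(G)|\,w_{\rho_1}(G)=O(\rho_1^2/\alpha^2)\qquad\text{if $G$ is disconnected}. \tag{14}$$

Lemma 4.4, (13) and (14) show that every graph occurring in $u$ satisfies

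$$|\hat u(G)|\,\beta^{e(G)}\rho_1^{-F(G)}\alpha^{2\eta(G)}=O(1).$$

If $e(G)\ge2$, then $F(G)\ge e(G)/3$. So these graphs contribute $O\big(\sum_{e\ge2}\Lambda^{3e-4e}\big)=O(\Lambda^{-2})$ to the sum in the lemma. Single edges have $F=\eta=0$ and contribute at most $\|u\|_0$. □

## 5 Positive semidefiniteness

By Lemma 4.3, $L$ satisfies the linear conditions in (2). It remains to show that $L(f^2)\ge0$ on $\mathcal F_r$. By symmetry, $D_W$ is defined for every $W\subseteq[n]$ with $|W|\le t$.

### 5.1 A reduced basis

Let $T=[r]$. Call a labelled graph $S$ in $[n]$ *reduced* if it has at most $r$ vertices outside $T$, each of degree at least three. Put

$$W_S=T\cup V(S),\qquad b_S=\chi_S/D_{W_S},\qquad M_{SS'}=L(b_Sb_{S'}).$$

**Lemma 5.1.** *If $M\succeq0$, then $L(f^2)\ge0$ for all $f\in\mathcal F_r$.*

*Proof.* Suppose the form $L(f^2)$ takes a negative value on $\mathcal F_r$. Consider the sum of its negative eigenspaces with respect to the inner product $\mathbb E[fg]$. This space is invariant under permutations, so some element of $\mathcal F(T)$ has a nonzero orthogonal projection $f$ onto it. Then $L(f^2)<0$ and $f=\operatorname{Sym}f$, where $\operatorname{Sym}$ averages over the permutations that fix $T$ pointwise.

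Let $\mathcal V$ be the span of the $b_S$. Let $\mathcal I$ be the span of the relations on sets $U\supseteq T$ with $|U|\le2r$. Both spaces are preserved by $\operatorname{Sym}$. We claim that

$$\operatorname{Sym}\mathcal F(W)\subseteq\mathcal V+\mathcal I\qquad(W\supseteq T,\ |W|\le2r),$$

and use induction on $|W|$.

For the inner product $\mathbb E[D_Wfg]$, the $b_S$ with $W_S=W$ are orthogonal to each $\chi_G\in\mathcal F(W)$ in which some $v\in W\setminus T$ has degree at most two. By counting dimensions, these two families together span $\mathcal F(W)$. So it suffices to treat such a $\chi_G$.

If $v\notin V(G)$, the induction hypothesis applies directly. Otherwise $R(G,v)\in\mathcal I$ is the sum of $n-|W|+1$ copies of $\chi_G$ and an element of $\mathcal F(W\setminus\{v\})$. The copies all have the same symmetrization, which proves the claim.

Thus $f-f'\in\mathcal I$ for some $f'\in\mathcal V$. The product $(f-f')(f+f')$ is a sum of relations on at most $3r$ points. Hence $L(f^2)=L(f'^2)\ge0$, a contradiction. □

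### 5.2 The moment matrix

Let $S,S'$ be reduced. Put $W=W_S$ and $W'=W_{S'}$, and

$$X=W\setminus W',\qquad Y=W'\setminus W,\qquad Z=W\cap W',\qquad\ell=|X|+|Y|.$$

Cross edges and mixed graphs now refer to these sets $X$ and $Y$. Since $|W\cup W'|\le t$,

$$M_{SS'}=\mathbb E[\chi_S\chi_{S'}e^H],\qquad H=\log D_{W\cup W'}-\log D_W-\log D_{W'}. \tag{15}$$

By Lemma 4.5, $H$ is a sum of terms $a\chi_G$ of three kinds. We assign two exponents to each term.

| Kind | Source of the term | $F$ | $\eta$ |
|---|---|---|---|
| (a) | the mixed part of $u_{W\cup W'}$ | $F(G)$ | $\eta(G)$ |
| (b) | $-u_Z$ | $0$ | $0$ |
| (c) | $\zeta_{W\cup W'}-\zeta_W-\zeta_{W'}$ | $e(G)$ | $\lvert V(G)\rvert$ |

Lemmas 4.3, 4.5 and 4.6 give

$$\sum_{\text{terms}}|a|\,\beta^{e(G)}\rho_2^{-F}\alpha^{2\eta}=O(\Lambda^{-2}). \tag{16}$$

**Lemma 5.2.** *Take terms with graphs $G_1,\dots,G_j$ and exponents $F_i,\eta_i$. Assume that each edge of $S$ or $S'$ meeting $X\cup Y$ belongs to some $G_i$. Let $e_1$ be the number of these edges, and $e_2$ the number of distinct cross edges in the $G_i$. Then*

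$$2\sum_iF_i\ge3\ell\qquad\text{and}\qquad e_1+2e_2+2\sum_i\eta_i\ge3\ell.$$

*Proof.* At each point of $X\cup Y$, choose three edges of $S$ or $S'$. Call the resulting $3\ell$ point-edge pairs *darts*. No dart lies on a cross edge.

For the first inequality, charge each dart to a term whose graph contains its edge. A term of kind (b) receives nothing, and one of kind (c) at most $2e(G)$. In a graph of kind (a), at least $\kappa(G)$ edges leave $X$ and at least $\kappa(G)$ leave $Y$. An edge leaving one of these sets carries at most one dart, and an edge leaving both carries none. So the term receives at most $2e(G)-2\kappa(G)=2F(G)$ darts.

For the second inequality, call a dart *inner* if its edge lies inside $X$ or inside $Y$. If there are $\iota$ inner darts, then $e_1\ge3\ell-\iota/2$. It therefore suffices to prove

$$\iota\le4e_2+4\sum_i\eta_i.$$

Let $\Delta$ be the graph formed by the $e_2$ cross edges. A component of $\Delta$ with $s$ vertices has at least $s-1$ edges, so it can pay for $4(s-1)$ inner darts.

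- If $s\ge4$, it pays for all inner darts at its vertices.
- If $s=3$, it pays for all of them at its two ends, and for up to two at its middle vertex.
- If $s=2$, it pays for up to two at each vertex.

Now each vertex of $\Delta$ has at most one unpaid inner dart. Two vertices with a common neighbour in $\Delta$ have none.

Charge each unpaid inner dart to a term whose graph contains its edge. We must show that each term receives at most $4\eta$. This is clear for kinds (b) and (c).

Let $G$ be of kind (a). Define the *surplus* of a vertex of $G$ as 4 minus the number of its darts charged to this term. Suppose $G$ has $s\geq1$ vertices in $X$. Each of them has at most $\min(3,s-1)$ charged darts. Their total surplus is therefore at least 4. It is at least 6 if $s\in\{2,3\}$, or if $s\ge4$ and $G$ has a cross edge. The same holds for $Y$. So the total surplus is at least 8, and the charge is at most $4(|V(G)|-2)$.

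If $G$ is connected with $\delta(G)=2$, we need total surplus 12. A vertex in $Z$ supplies the missing 4. If $G$ has no such vertex, it has a cross edge, and we are done provided both sides have at least two vertices. Finally, if one side consists of a single vertex, then that vertex and two of its neighbours each have surplus 4. □

*Proof of Theorem 3.1.* Fix $S$ and $W'$, and expand $e^H$ in (15). The constant term gives $\delta_{SS'}$. Consider a product of $j\ge1$ terms, with graphs $G_1,\dots,G_j$. The expectation $\mathbb E[\chi_S\chi_{S'}\prod_i\chi_{G_i}]$ factors over the pairs of points.

It vanishes unless $S'$ agrees with $S$ on all pairs outside the $G_i$. This leaves at most $d^{\sum e(G_i)}$ choices of $S'$ with $W_{S'}=W'$. Each of them satisfies the assumption of Lemma 5.2, because an edge meeting $X\cup Y$ cannot lie in both $S$ and $S'$.

Consider a pair that lies in $\nu\ge1$ of the $G_i$. By Lemma 2.1, its factor is at most $\alpha^\nu$ in absolute value. The bound improves to $\alpha^{\nu-1}$ if the pair is counted by $e_1$, and to $\alpha^{\nu-2}$ if it is counted by $e_2$. Since $d\alpha\le\beta$, Lemma 5.2 yields

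$$\sum_{S':\,W_{S'}=W'}\Big|\mathbb E\Big[\chi_S\chi_{S'}\prod_i\chi_{G_i}\Big]\Big|\le\Big(\frac{\rho_2}{\alpha^2}\Big)^{3\ell/2}\prod_i\beta^{e(G_i)}\rho_2^{-F_i}\alpha^{2\eta_i}.$$

Summing the exponential series, and using (16) and (4), we obtain

$$\sum_{S':\,W_{S'}=W'}|M_{SS'}-\delta_{SS'}|=O(\Lambda^{-2})\,\big(\Lambda^{-3}n^{-1/2}\big)^{|X|+|Y|}.$$

For fixed $S$, at most $r^xn^y$ sets $W'$ have $|X|=x$ and $|Y|=y$. Therefore

$$\sum_{S'}|M_{SS'}-\delta_{SS'}|\;n^{(|W_S|-|W_{S'}|)/2}=O(\Lambda^{-2})\sum_{x,y\ge0}(r\Lambda^{-3})^x\Lambda^{-3y}<1.$$

Thus $M-I$ is similar to a matrix whose absolute row sums are less than one, so its spectral radius is less than one. As $M$ is symmetric, it is positive definite. Lemma 5.1 completes the proof. □

## 6 Application to strongly regular graphs and symmetric designs

In this section $\varepsilon>0$ is fixed, $n$ is sufficiently large, and $c>0$ is an absolute constant.

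### 6.1 Strongly regular graphs

**Corollary 6.1.** *A parameter set with $d=2$ whose restricted eigenvalues both have absolute value at least $n^{1/3+\varepsilon}$ is feasible at level $\lfloor cn^{\varepsilon/32}\rfloor$.*

*Proof.* Exchanging the two classes changes the absolute values of the restricted eigenvalues by at most one. So assume $k_1=k$, and number the eigenvalues so that $m_2=m$. Definition 2.1 gives $m\,p_1(2)^2\le nk$ and $k+m_1p_1(1)+m\,p_1(2)=0$. Since $m_1\ge(n-1)/2\ge k$, it follows that

$$|p_1(1)|\le1+3\sqrt{km/n}.$$

Hence $km\ge n^{5/3+2\varepsilon}/10$, and Theorem 3.1 applies. □

The exponent $1/3$ is optimal, since the eigenvalue $x$ in Theorem 3.2 is $\Theta(n^{1/3})$.

### 6.2 Symmetric designs

The incidence matrix $B$ of a symmetric $(n,k_1,\lambda)$ design is defined by

$$B_{ab}^2=B_{ab},\qquad BJ=JB=k_1J,\qquad BB^T=B^TB=(k_1-\lambda)I+\lambda J, \tag{17}$$

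where $\lambda(n-1)=k_1(k_1-1)$.

**Corollary 6.2.** *If $n^{2/3+\varepsilon}\le k_1\le(n-1)/2$, then (17) has no sum-of-squares refutation of degree at most $cn^{\varepsilon/64}$.*

*Proof.* Take the parameter set of Example 2.1 with $\mu=\lambda$. Its restricted eigenvalues are $\pm\vartheta$, where $\vartheta^2=k_1-\lambda=k_1(n-k_1)/(n-1)$. Their multiplicities are $\frac12(n-1\mp k_1/\vartheta)$. As $k_1/\vartheta\le\sqrt n$, both are at least $n/3$, so $km\ge n^{5/3+\varepsilon}/3$.

Under the substitution $B_{ab}=A_1(a,b)$, each equation in (17) holds identically or becomes a relation. Applying the functional from Theorem 3.1 to a refutation would give $-1\ge0$. □

**Example 6.1.** Take $(n,k_1,\lambda)=(9\lambda+4,\,3\lambda+1,\,\lambda)$, where $\lambda$ is even and $2\lambda+1$ is not a square. No such design exists, because $(\det B)^2=k_1^2(2\lambda+1)^{n-1}$ would not be a square. This is the even case of the Bruck–Ryser–Chowla theorem [4]. By Corollary 6.2, every sum-of-squares refutation of (17) has degree $n^{\Omega(1)}$. The convex hull of the corresponding two-class schemes is empty, while polynomially many levels of its relaxation are feasible.

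### Remarks

1. Theorem 3.1 is asymptotic, and we have not optimized the exponent 64. It does not limit the use of SDP for small parameter sets, as in [10, 11].

2. The threshold is sharp in terms of the product $km$. We do not determine all pairs $(k,m)$ for which every parameter set is feasible. In particular, the theorem says nothing about very sparse cases such as Moore graphs or projective planes.
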